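# Multi-Fidelity Multi-Armed Bandits under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity multi-armed bandit (MF-MAB), each of $K$ arms can be observed at $M$ levels of cost and bias. Fixed-confidence algorithms save cost by examining each arm at the fidelities that suit it. We ask how much of this saving survives when the budget is a hard limit. The price of a hard budget is the worst-case factor by which the budget must exceed the optimal fixed-confidence cost. We give (a) a lower bound on this price, (b) an elimination algorithm, and (c) an upper bound that matches within a factor $1+O(1/\log K)$, uniformly over all costs and bias bounds. The price is an explicit function of $K$ and the costs. One cheap fidelity can raise it from $\log K$ to $K$, and $M$ fidelities can raise it to $K(M-1)$. For two arms we find it exactly. Finally, approximate knowledge of the top two means does not weaken the lower bound, whereas exact knowledge removes all dependence on $K$.

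## 1 Introduction

Best arm identification (BAI) in multi-armed bandits has two standard forms [10]. With *fixed confidence*, the learner must err with probability at most $\delta$ and minimizes its expected cost. With a *fixed budget*, it may spend at most $\Lambda$ and minimizes its error probability. In the classic model, the second form is harder by a factor of order $\log K$ [3].

MF-MAB [9] lets the learner pull an arm at a fidelity $m$, pay $\lambda_m$, and receive an observation with bias at most $\zeta_m$. Wang, Wu, Chen and Lui [18] measure the difficulty of an instance through an *optimal fidelity* for each arm, which depends on the arm's actual biases. Their fixed-confidence procedures search for these fidelities using bounds $\tilde\mu_1,\tilde\mu_2$ on the top two means. As $\delta\to0$, neither the search nor the absence of these inputs affects the optimal leading term [16].

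The motivating application, hyperparameter optimization, usually has a hard limit on computation. We therefore ask:

> *Under a hard budget, how much of the saving offered by the optimal fidelities can be realized, and what do the inputs $\tilde\mu_1,\tilde\mu_2$ buy?*

### 1.1 Contributions

In Section 3, we show that the optimal price $\rho^*$ satisfies
$$
\frac{\Gamma}{1+3/\log K}\le\rho^*\le\Big(1+\frac{12}{\log K}\Big)\Gamma,
\qquad
\Gamma:=\sum_{j=1}^{K-1}\sum_{m=1}^{M}\frac{w_m}{\big(\sqrt{\lambda_m}+\sqrt{j\lambda_1}\big)^2},
\tag{1}
$$
where
$$
w_m:=\min\Big\{\lambda_m,\ \Big(\lambda_M-\sum_{i<m}\lambda_i\Big)_+\Big\}.
$$
These weights distribute the cost of one top-fidelity pull over the fidelities, cheapest first. The bias bounds do not appear in (1). For $K=2$, we determine $\rho^*$ exactly and attain it with a non-adaptive design.

In Section 4, we turn to side information. The lower bound in (1) persists however close $\tilde\mu_1$ and $\tilde\mu_2$ are, as long as they are only bounds. If they are exact, the price falls to $\Theta(W)$, where $W:=\sum_m w_m/\lambda_m\le M$.

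**Table 1.** The price of a hard budget. Asymptotics are for $K\to\infty$ with $M$ fixed.

| Setting | Price |
|---|---|
| Equal costs (classic MAB) | $\log K+O(1)$ |
| Any fixed costs | $\sim(\lambda_M/\lambda_1)\log K$ |
| $M=2$ and $\lambda_2\gg K\lambda_1$ | $\sim K$ |
| $\lambda_2\gg K\lambda_1$ and $\lambda_{m+1}\gg\lambda_m$ for all $m$ | $\sim K(M-1)$ |
| Any costs, top two means known exactly | $\Theta(W)$ |

### 1.2 Related Works

Kandasamy et al. [9] introduced MF-MAB for regret minimization. Poiani et al. [15] and Wang et al. [18] studied fixed-confidence BAI in this model. Poiani et al. [16] found its exact asymptotic cost, which is our benchmark. Other budgeted models include non-stochastic learning curves [8], multi-fidelity function optimization with simple regret [5], and arms with different pulling costs [13]. We know of no earlier characterization of fixed-budget error exponents in stochastic MF-MAB.

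With a single fidelity, Successive Rejects [1] loses a factor of order $\log K$, which is unavoidable [3]. Our criterion is the minimax difficulty ratio of Komiyama et al. [12] and Degenne [4]. Degenne also found ratio $K$ for a different task, testing whether all means exceed a threshold. The closest lower bound is Goldberger's [7], namely $1+\sum_{j=2}^{K-1}(1+\sqrt j)^{-2}$ for classic BAI. We borrow his widely separated gaps. The placement of the biases, which changes the order of the bound, is new.

Our main algorithm follows Successive Rejects. As in the refined analyses of [11, 17], we use that a rejected arm lies below *all* survivors. Our estimator appears in [16] as an auxiliary quantity in a gradient computation. The algorithm of Section 4 adapts the thresholding index of Locatelli et al. [14].

## 2 Model

There are $K\ge2$ arms and $M\ge2$ fidelities. The costs $0<\lambda_1\le\dots\le\lambda_M$ and the bias bounds $\zeta_1,\dots,\zeta_{M-1}>0=\zeta_M$ are known. Put $\zeta_{\min}:=\min_{m<M}\zeta_m$.

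Pulling arm $k$ at fidelity $m$ returns an independent $\mathcal N(\mu_k^{(m)},1)$ observation. Remark 3.6 treats rewards in $[0,1]$. The true mean of arm $k$ is $\mu_k:=\mu_k^{(M)}$. An *instance* $\mu$ has a unique best arm $\star$ and satisfies
$$
L_k^{(m)}:=\mu_k^{(m)}-\zeta_m\ \le\ \mu_k\ \le\ \mu_k^{(m)}+\zeta_m=:U_k^{(m)}\qquad\text{for all }k,m.
$$

For a vector $n\in\mathbb R_+^M$ of pull counts, define
$$
D_k^-(\theta;n):=\tfrac12\sum_m n_m\big(L_k^{(m)}-\theta\big)_+^2,
\qquad
D_k^+(\theta;n):=\tfrac12\sum_m n_m\big(\theta-U_k^{(m)}\big)_+^2 .
$$
The *cost complexity* $C(\mu)$ is given by
$$
\frac1{C(\mu)}:=\max_{N\ge0:\ \sum_{k,m}\lambda_mN_{k,m}=1}\ \min_{k\ne\star}\ \inf_\theta\,\big[D_\star^-(\theta;N_\star)+D_k^+(\theta;N_k)\big].
\tag{2}
$$
This is the Gaussian case of the constant in [16]. There it is shown that every $\delta$-correct algorithm has expected cost at least $C(\mu)\log\frac1{2.4\delta}$, and that one algorithm attains $(1+o(1))C(\mu)\log\frac1\delta$ on every instance. Our proofs use only definition (2).

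A fixed-budget algorithm $\mathcal A$ receives $\Lambda$, spends at most $\Lambda$, and outputs an arm. Let $p_\Lambda(\mu)$ be its error probability. Its *price*, and the optimal price, are
$$
\rho(\mathcal A):=\sup_\mu\ \limsup_{\Lambda\to\infty}\frac{\Lambda}{C(\mu)\log(1/p_\Lambda(\mu))},
\qquad
\rho^*:=\inf_{\mathcal A}\rho(\mathcal A).
$$

**Notations.** Let $s$ be the last fidelity with $w_s>0$. Then $w_m=\lambda_m$ for $m<s$, and $\sum_mw_m=\lambda_M$. Put
$$
S_{j,m}:=\big(\sqrt{\lambda_m}+\sqrt{j\lambda_1}\big)^2,\qquad g_j:=\sum_m\frac{w_m}{S_{j,m}},
$$
so that $\Gamma=\sum_{j<K}g_j$. For $n\in\mathbb R_+^M$, write $\bar n_m:=n_m+n_M$ for $m<M$, and $\bar n_M:=n_M$.

## 3 Best Arm Identification with Fixed Budget

We state the lower bound in Section 3.1, design the algorithm in Section 3.2, and analyze it in Section 3.3. Section 3.4 gives an application. All proofs are in the appendices.

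### 3.1 Price Lower Bound

Move the weight of fidelity $1$ to the top: let $w'_m:=w_m$ for $1<m<M$, and $w'_M:=w_M+\lambda_1$. Define
$$
\Gamma^-:=\sum_{j=1}^{K-1}\sum_{m=2}^M\frac{w'_m}{S_{j,m}}.
$$

**Theorem 3.1 (Price lower bound).** For every $\eta>0$, there are an instance $x$ and a finite set $\mathcal V$ of instances, all with true means in $[-\eta,\eta]$, with the following property. For every algorithm and every $\Lambda$, some $\nu\in\mathcal V$ satisfies
$$
\big(1-p_\Lambda(x)\big)\log\frac1{p_\Lambda(\nu)}\le\frac{(1+\eta)\Lambda}{\Gamma^-\,C(\nu)}+\log2 .
$$
Consequently, $\rho^*\ge\Gamma^-\ge\Gamma/(1+3/\log K)$.

**Remark 3.2 (Why one cheap fidelity can cost a factor $K$).** For $M=2$ and $r:=\lambda_2/\lambda_1$, we have $\Gamma^-=\sum_{j<K}r/(\sqrt r+\sqrt j)^2$. This is at least $(K-1)/4$ once $r\ge K$.

To see the reason, suppose that an arm which appears to trail $j$ others is in fact the best. In the classic model, that instance is hard, because all $j$ rivals must be examined. The learner can therefore give this possibility about a $1/j$ share of its effort. In MF-MAB, the cheap fidelity may dismiss the $j$ rivals while revealing nothing about the overlooked arm. The instance is then as easy as a two-armed one, so every arm needs a comparable share.

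### 3.2 Algorithm Design

The algorithm rejects one arm per phase. Phase $j$ has $j+1$ surviving arms.

**Fidelity schedule.** The algorithm does not try to identify the optimal fidelities. It guarantees precision $a_{j,m}:=(1+4/j)/S_{j,m}$ at every fidelity, using the fact that a top-fidelity pull can stand in for one pull of each other fidelity simultaneously. The schedule is
$$
n_{j,M}:=a_{j,s},\qquad
n_{j,m}:=a_{j,m}-a_{j,s}\ \ (m<s),\qquad
n_{j,m}:=0\ \ (s\le m<M).
\tag{3}
$$

**Estimator.** Given weights $n$ with $n_M>0$, the empirical means of arm $k$ are combined into
$$
\hat\theta_k:=\arg\min_\theta\sum_{m:\,n_m>0}n_m\big(|\hat\mu_k^{(m)}-\theta|-\zeta_m\big)_+^2 .
\tag{4}
$$
This is a strictly convex problem in one variable.

> **Algorithm 1: Multi-Fidelity Successive Rejects**
>
> 1. Set $\Gamma^+:=5g_1+\sum_{j<K}(1+4/j)g_j$ and $B:=(\Lambda-2K\lambda_M)/\Gamma^+$.
> 2. For $j=K-1,\dots,1$:
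>    - Pull each surviving arm until it has $\lceil Bn_{j,m}\rceil$ observations at each fidelity $m$.
>    - Compute (4) with weights $n_j$, and reject an arm with the smallest estimate.
> 3. Output the remaining arm.

### 3.3 Price Upper Bound Analysis

**Theorem 3.3 (Price upper bound for Algorithm 1).** Let $\Lambda>2K\lambda_M$. Algorithm 1 spends at most $\Lambda$. For every instance and every $t\in(0,1)$,
$$
p_\Lambda(\mu)\le\min\Big\{K(1-t)^{-KM/2}e^{-tB/C(\mu)},\ \ K^2\,2^{M/2}e^{-B/(18C(\mu))}\Big\}.
$$
Consequently, $\rho^*\le\Gamma^+\le(1+12/\log K)\Gamma$.

Theorems 3.1 and 3.3 together prove (1). For two arms the remaining gap can be closed.

**Theorem 3.4 (Exact price for two arms).** If $K=2$, then
$$
\rho^*=\min\Big\{2\sum_m\lambda_mn_m:\ n\ge0,\ \ \frac1{\bar n_m}+\frac1{\bar n_{m'}}\le\big(\sqrt{\lambda_m}+\sqrt{\lambda_{m'}}\big)^2\ \ \forall m,m'\Big\},
\tag{5}
$$
and a non-adaptive design attains it. For $M=2$, the value is $1+\frac{2(r-1)}{r+2\sqrt r-1}$, where $r=\lambda_2/\lambda_1$.

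**Remark 3.5 (The two extremes).** For fixed costs, $jg_j\to\lambda_M/\lambda_1$, so $\rho^*\sim(\lambda_M/\lambda_1)\log K$. The proof of Theorem 3.3 also applies to the schedule with $n_{j,M}=a_{j,1}$ and no other pulls, whose total cost has the same asymptotics. With many arms, ignoring the low fidelities therefore gives the best possible worst-case price to first order.

In the fourth row of Table 1, $w_m/S_{j,m}\to1$ uniformly in $j<K$ for each $m\ge2$. Hence $\rho^*\sim K(M-1)$. Spending equally on all $KM$ arm–fidelity pairs and using (4) has price at most $KM$, by Lemmas A.3 and A.4. Here, adaptive sampling gains at most a factor $M/(M-1)$ asymptotically.

**Remark 3.6 (Rewards in $[0,1]$).** Such observations are sub-Gaussian with variance proxy $1/4$, so Theorem 3.3 holds with $C/4$ in place of $C$. For the lower bound, assume $\bar\zeta:=\max_m\zeta_m<1/2$. Shift the construction by $1/2$ and use Bernoulli rewards. We have $\mathrm{kl}(a,b)\le(a-b)^2/(2v)$, where $v$ is the minimum of $u(1-u)$ between $a$ and $b$. The proof of Theorem 3.1 then gives price at least $(1-4\bar\zeta^2)\Gamma^-$ against the same benchmark $C/4$.

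**Remark 3.7 (Comparison to black-box reductions).** Balagopalan et al. [2] convert fixed-confidence algorithms to fixed-budget ones, losing factors logarithmic in the sample complexity. This is consistent with Theorem 3.1, because the complexities of our hard instances range over exponentially separated scales, one for each arm.

### 3.4 Application

Hyperparameter optimization commonly uses geometrically increasing training costs, say $\lambda_m=3^{m-1}$. Put $r=\lambda_M$. Then $\lambda_m/2\le w_m\le\lambda_m$, and comparison with an integral gives
$$
g_j=\Theta\Big(\sum_m\frac{\lambda_m}{\lambda_m+j}\Big)=\Theta\Big(\log\Big(1+\frac rj\Big)\Big).
$$
Summing over $j$ yields
$$
\rho^*=\Theta\Big(\log\binom{r+K-1}{r}\Big).
$$
The price is thus at least linear in the number of configurations until that number exceeds the ratio between the longest and shortest training runs.

## 4 Side Information on the Top Two Means

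The procedures of [18] receive an upper bound $\tilde\mu_1$ on the best mean and a lower bound $\tilde\mu_2<\tilde\mu_1$ on the second-best mean. The instances of Theorem 3.1 can be translated so that all true means lie in $[\tilde\mu_2,\tilde\mu_1]$. These inputs therefore leave the lower bound $\Gamma^-$ intact. Exact inputs behave differently.

Following [18], put $\Delta_k^{(m)}:=\mu_\star-U_k^{(m)}$ for $k\ne\star$, and $\Delta_\star^{(m)}:=L_\star^{(m)}-\max_{k\neq\star}\mu_k$. Let
$$
h_k:=\min_{m:\,\Delta_k^{(m)}>0}\frac{\lambda_m}{(\Delta_k^{(m)})^2},\qquad H:=\sum_kh_k .
$$
The minimizing fidelity $m_k^*$ is their optimal fidelity for arm $k$.

> **Algorithm 2: Sweeps with a Known Best Mean**
>
> A *sweep* of an arm pulls it once at fidelity $M$ and $\lceil\lambda_s/\lambda_m\rceil$ times at each $m<s$. Let $T:=\lfloor\Lambda/(3W\lambda_s)\rfloor$, and let $N_{k,m}$ denote the current pull counts.
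>
> 1. Sweep every arm once.
> 2. Until $T$ sweeps have been made, sweep an arm that minimizes
> $$I_k:=\max_{m<s\text{ or }m=M}\sqrt{N_{k,m}}\,\big(\tilde\mu_1-\hat\mu_k^{(m)}-\zeta_m\big).$$
> 3. Output the arm that was swept most often.

**Theorem 4.1 (Exact side information).** Restrict the supremum in $\rho(\mathcal A)$ to instances whose top two true means are exactly $\tilde\mu_1>\tilde\mu_2$.

(a) If $\tilde\mu_1-\tilde\mu_2\le2\zeta_{\min}$, every algorithm has price at least $W/4$.

(b) For $T>2K$, Algorithm 2 spends at most $\Lambda$ and satisfies
$$
p_\Lambda(\mu)\le2KMT\exp\Big(-\frac{\lambda_s(T-2K)}{16H}\Big).
$$
Its price is at most $24W$.

**Remark 4.2 (The cost of not knowing the optimal fidelities).** Suppose the $m_k^*$ are given as well. A sweep can then consist of $\lceil\lambda_M/\lambda_{m_k^*}\rceil$ pulls at fidelity $m_k^*$ alone, at cost at most $2\lambda_M$. The same proof gives price $O(1)$. Wang et al. [18] ask what it costs to identify the optimal fidelities, and their Explore-B bound carries a factor $\sum_m\lambda_m/\lambda_1$. In the hard-budget version of that question, with exact inputs, the factor is $\Theta(W)$. It never exceeds $O(M)$, however different the costs are.

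## 5 Future Directions

For each fixed $K\ge3$, the exact value of $\rho^*$ within the interval (1) remains open. Our hard instances also have biases close to the declared bounds. It would be useful to know how the price falls when these bounds are known to have slack.

# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1.** Let $n,n'\in\mathbb R_+^M$.

(a) $\sum_{m\ge2}w'_m\bar n_m\le\sum_mw_m\bar n_m\le\sum_m\lambda_mn_m$.

(b) For every $m$, we have $D_k^-(\theta;n)\ge\frac12\bar n_m(L_k^{(m)}-\theta)_+^2$ and $D_k^+(\theta;n)\ge\frac12\bar n_m(\theta-U_k^{(m)})_+^2$.

(c) If $L_\star^{(m)}-U_k^{(m')}\ge d>0$, then for every $\theta$,
$$
D_\star^-(\theta;n)+D_k^+(\theta;n')\ge\frac{d^2}{2\,(1/\bar n_m+1/\bar n'_{m'})}.
$$

*Proof.* The first inequality in (a) follows from $w_1=\lambda_1$ and $\bar n_M\le\bar n_1$. The middle sum equals $\sum_{m<M}w_mn_m+\lambda_Mn_M$, and $w_m\le\lambda_m$. For (b), keep only the terms $m$ and $M$, and use $L_k^{(m)}\le L_k^{(M)}$ and $U_k^{(m)}\ge U_k^{(M)}$. For (c), apply Cauchy–Schwarz to $d\le(L_\star^{(m)}-\theta)_++(\theta-U_k^{(m')})_+$ and use (b). ∎

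By homogeneity, $C(\mu)$ is at most the cost of any allocation for which every infimum in (2) is at least $1$. We call such an allocation *sufficient*.

**Lemma A.2 (Change of measure).** Let $x$ and $\nu$ have different best arms, and let $E_{k,m}$ be the expected pull counts under $x$. Then
$$
\big(1-p_\Lambda(x)\big)\log\frac1{p_\Lambda(\nu)}\le\mathrm{KL}(x,\nu)+\log2,
\qquad
\mathrm{KL}(x,\nu):=\tfrac12\sum_{k,m}E_{k,m}\big(x_k^{(m)}-\nu_k^{(m)}\big)^2 .
$$

*Proof.* Lemma 1 of [10], applied to arm–fidelity pairs, gives $\mathrm{kl}(\mathbb P_x(F),\mathbb P_\nu(F))\le\mathrm{KL}(x,\nu)$ for every event $F$ determined by the run. Let $F$ be the event that the best arm of $x$ is output. As in [6], conclude with $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. ∎

**Lemma A.3 (Projection).** Let $\hat\theta_k$ be given by (4), and put $Z_k:=\frac12\sum_{m:\,n_m>0}n_m(\hat\mu_k^{(m)}-\mu_k^{(m)})^2$. If $\hat\theta_\star\le\hat\theta_k$, then
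$$
D_\star^-(\hat\theta_\star;n)\le Z_\star
\qquad\text{and}\qquad
D_k^+(\hat\theta_\star;n)\le Z_k .
$$

*Proof.* Fix an arm $i$. Work on the coordinates with $n_m>0$, with the norm $\|y\|^2=\sum_mn_my_m^2$. The set $P=\{y:|y_m-y_M|\le\zeta_m\text{ for all }m\}$ is closed and convex, and it contains the mean vector of arm $i$.

The objective in (4) is the squared distance from the empirical mean vector to $P\cap\{y_M=\theta\}$. Hence the projection $y$ of that vector onto $P$ has $y_M=\hat\theta_i$. Projection onto $P$ does not increase the distance to any point of $P$, so $\frac12\sum_mn_m(y_m-\mu_i^{(m)})^2\le Z_i$.

Since $y\in P$, we have $\mu_i^{(m)}-y_m\ge L_i^{(m)}-\hat\theta_i$ and $y_m-\mu_i^{(m)}\ge\hat\theta_i-U_i^{(m)}$. Thus $D_i^\pm(\hat\theta_i;n)\le Z_i$. Apply this to $i=\star$ and $i=k$, and use that $D_k^+$ is nondecreasing in $\theta$. ∎

**Lemma A.4.** Suppose each $\hat\mu_k^{(m)}$ averages a deterministic number of observations, at least $Bn_m$. For any set $A$ of arms, any $u>0$ and any $t\in(0,1)$,
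$$
\mathbb P\Big(\sum_{k\in A}Z_k\ge u\Big)\le(1-t)^{-|A|M/2}e^{-tBu}.
$$

*Proof.* The variables $\xi=\sqrt{Bn_m}(\hat\mu_k^{(m)}-\mu_k^{(m)})$ are independent and $1$-sub-Gaussian. For an independent standard normal $G$,
$$
\mathbb Ee^{t\xi^2/2}=\mathbb Ee^{\sqrt t\,G\xi}\le\mathbb Ee^{tG^2/2}=(1-t)^{-1/2}.
$$
Multiply these bounds and apply Markov's inequality. ∎

**Lemma A.5.** $\Gamma^+\le(1+12/\log K)\Gamma$ and $\Gamma\le(1+3/\log K)\Gamma^-$.

*Proof.* All sums run over $1\le j<K$. Let $b_j,\varphi_j\ge0$, with $jb_j$ nondecreasing and $\varphi_j$ nonincreasing. Chebyshev's sum inequality with weights $1/j$, together with $\sum1/j\ge\log K$, gives
$$
\sum b_j\varphi_j\le\frac{\sum\varphi_j/j}{\log K}\sum b_j .
\tag{6}
$$
Note that $j/S_{j,m}$ is nondecreasing in $j$. For the first claim, take $b_j=g_j$ and $\varphi_j=4/j+5\cdot\mathbf 1\{j=1\}$, and use $4\pi^2/6+5<12$.

For the second claim, normalize $\lambda_1=1$. Put $y=\sqrt{\lambda_M}-1$ and $q=1+\sqrt j$. Since $y^2+2y=\lambda_M-1$,
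$$
\frac1{S_{j,1}}-\frac1{S_{j,M}}=\frac{y^2+2yq}{q^2S_{j,M}}\le\frac1{\sqrt j}\cdot\frac{\lambda_M}{S_{j,M}} .
$$
The left sides sum to $\Gamma-\Gamma^-$. Apply (6) with $b_j=\lambda_M/S_{j,M}$ and $\varphi_j=j^{-1/2}$. We have $\sum j^{-3/2}<3$. Also $\sum b_j\le\Gamma^-$, because the $w'_m$ sum to $\lambda_M$ and $S_{j,m}\le S_{j,M}$. ∎

## B Proofs for Best Arm Identification with Fixed Budget

### B.1 Proof of Theorem 3.1

**Step 1. Construct instances.** Label the arms $0,\dots,K-1$. Take $R>1$ large and put $d_j:=\varepsilon R^{2j}$, with $\varepsilon>0$ so small that $d_{K-1}\le\min\{\eta,\zeta_{\min}\}$. Define $x$ by
$$
x_j^{(M)}=-d_j/R,\qquad
x_j^{(1)}=d_j-\zeta_1,\qquad
x_j^{(m)}=-d_j/R+\zeta_m\quad(1<m<M).
$$
For $1\le j<K$ and $2\le m\le M$, obtain $\nu^{j,m}$ from $x$ by raising the means of arm $j$ at the fidelities in $\{m,M\}$ by $(1+1/R)d_j$. Let $\mathcal V$ be the set of these arrays.

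In all of them, the bias at any fidelity $i<M$ is $\pm\zeta_i$ or $\pm(\zeta_i-(1+1/R)d_k)$ for some $k$. They are therefore valid instances. The best arm is $0$ in $x$, and it is $j$ in $\nu^{j,m}$.

**Step 2. Upper bound the cost complexity.** In $\nu^{j,m}$ we have
$$
L_j^{(m)}=d_j,\qquad
U_i^{(1)}=d_i\le d_j/R^2\ \ (i<j),\qquad
U_i^{(M)}\le-Rd_j\ \ (i>j).
$$
Put $d=(1-R^{-2})d_j$, and allocate

- $N=2\sqrt{S_{j,m}}/(d^2\sqrt{\lambda_m})$ pulls to arm $j$ at fidelity $m$;
- $N'=2\sqrt{S_{j,m}}/(d^2\sqrt{j\lambda_1})$ pulls to each of the $j$ arms $i<j$ at fidelity $1$;
- $N''=2/((R^2-1)d_j^2)$ pulls to each arm $i>j$ at fidelity $M$.

Then $1/N+1/N'=d^2/2$ and $1/N+1/N''\le R^2d_j^2/2$. By Lemma A.1(c), the allocation is sufficient. Its cost gives
$$
C(\nu^{j,m})\le\frac{2S_{j,m}}{d^2}+\frac{2K\lambda_M}{(R^2-1)d_j^2}.
$$
Moreover, $\mathrm{KL}(x,\nu^{j,m})=\frac12\bar E_{j,m}(1+1/R)^2d_j^2$. For $R$ large enough, depending only on $K$, $\eta$ and the costs, it follows that
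$$
C(\nu^{j,m})\,\mathrm{KL}(x,\nu^{j,m})\le(1+\eta)S_{j,m}\bar E_{j,m}.
\tag{7}
$$

**Step 3. Find an under-sampled pair.** Lemma A.1(a) and the budget constraint give
$$
\sum_{j\ge1}\sum_{m\ge2}\frac{w'_m}{S_{j,m}}\cdot S_{j,m}\bar E_{j,m}\le\Lambda .
$$
Hence some pair has $S_{j,m}\bar E_{j,m}\le\Lambda/\Gamma^-$. Together with (7) and Lemma A.2, this proves the finite-budget inequality.

If $\rho(\mathcal A)<\infty$, then $p_\Lambda(x)\to0$. Since $\mathcal V$ is finite, a single $\nu$ satisfies the inequality along a sequence $\Lambda\to\infty$. Thus $\rho(\mathcal A)\ge\Gamma^-/(1+\eta)$. Let $\eta\to0$ and apply Lemma A.5. ∎

### B.2 Proof of Theorem 3.3

**Step 1. Check the schedule and the budget.** For $0<a\le b$, the function $q\mapsto(a+q)^{-2}-(b+q)^{-2}$ is nonnegative and nonincreasing on $[0,\infty)$. Hence each $n_{j,m}$ is nonnegative and nonincreasing in $j$, so the target counts never decrease from one phase to the next. From (3),
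$$
\bar n_{j,m}\ge a_{j,m}\ \text{ for all }m,
\qquad
\sum_m\lambda_mn_{j,m}=\sum_mw_ma_{j,m}=(1+4/j)g_j .
$$
One arm leaves in each phase, and the output arm has the counts of phase $1$. The cost before rounding is therefore $B\Gamma^+$. Rounding adds at most $\lambda_M+\sum_{m<s}\lambda_m\le2\lambda_M$ per arm. The total is at most $\Lambda$.

**Step 2. Describe a wrong rejection.** Draw all observations in advance, so that the variables $Z_k$ of phase $j$ are defined for every arm. Suppose $\star$ is rejected in phase $j$, and let $J$ be the set of the other $j$ survivors. Put
$$
\theta:=\hat\theta_\star,\qquad z_k:=\sqrt{2Z_k/(1+4/j)} .
$$
By Lemmas A.3 and A.1(b), for all $m$ and all $k\in J$,
$$
L_\star^{(m)}-\theta\le z_\star\big(\sqrt{\lambda_m}+\sqrt{j\lambda_1}\big),
\qquad
\theta-U_k^{(m)}\le z_k\big(\sqrt{\lambda_m}+\sqrt{j\lambda_1}\big).
$$

**Step 3. Shift the threshold and compare with the optimal allocation.** Let $\theta':=\theta+z_\star\sqrt{j\lambda_1}$ and $y_k:=z_\star\sqrt j+z_k(1+\sqrt j)$. Since $\lambda_1\le\lambda_m$,
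$$
L_\star^{(m)}-\theta'\le z_\star\sqrt{\lambda_m},
\qquad
\theta'-U_k^{(m)}\le y_k\sqrt{\lambda_m}.
$$
Let $N$ attain the maximum in (2), and let $\alpha_k:=\sum_m\lambda_mN_{k,m}$ be its cost shares. Evaluating the infimum in (2) at $\theta'$ gives
$$
2/C(\mu)\le\alpha_\star z_\star^2+\alpha_ky_k^2\qquad\text{for every }k\in J.
$$
Bound the minimum over $J$ by the geometric mean, and apply the AM–GM inequality separately to the $\alpha_k$ and to the $y_k$:
$$
\min_{k\in J}\alpha_ky_k^2\le\frac{1-\alpha_\star}{j}\Big(\frac1j\sum_{k\in J}y_k\Big)^2\le(1-\alpha_\star)\Big(z_\star+\frac2j\sum_{k\in J}z_k\Big)^2 .
$$
Therefore
$$
\frac2{C(\mu)}\le\Big(z_\star+\frac2j\sum_{k\in J}z_k\Big)^2 .
\tag{8}
$$

**Step 4. Bound the error probability.** By Cauchy–Schwarz, the right side of (8) is at most
$$
(1+4/j)\Big(z_\star^2+\sum_{k\in J}z_k^2\Big)\le2\sum_{k=1}^KZ_k .
$$
It is also at most $9\max_kz_k^2\le18\max_kZ_k$. A wrong rejection thus implies both $\sum_kZ_k\ge1/C(\mu)$ and $\max_kZ_k\ge1/(9C(\mu))$.

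For the first event, apply Lemma A.4 to all arms together. For the second, apply it to each arm with $t=1/2$. A union bound over the phases gives the two stated bounds. Letting $\Lambda\to\infty$ and then $t\to1$ gives price at most $\Gamma^+$. Lemma A.5 completes the proof. ∎

### B.3 Proof of Theorem 3.4

Write $Q_{m,m'}:=(\sqrt{\lambda_m}+\sqrt{\lambda_{m'}})^2$, and let $V$ be the value of (5).

**Step 1. Upper bound.** Let $n$ solve (5); feasibility forces $n_M>0$. Pull both arms $\lceil Bn_m\rceil$ times at each fidelity, with $B=(\Lambda-2\sum_m\lambda_m)/V$. Output the arm with the larger estimate (4).

Let $k$ be the suboptimal arm, and put
$$
\gamma:=\max_{m,m'}\frac{L_\star^{(m)}-U_k^{(m')}}{\sqrt{Q_{m,m'}}}>0 .
$$
Then $\max_m(L_\star^{(m)}-\gamma\sqrt{\lambda_m})\le\min_{m'}(U_k^{(m')}+\gamma\sqrt{\lambda_{m'}})$. Taking $\theta$ between these two numbers in (2) gives $1/C(\mu)\le\gamma^2/2$.

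Apply Lemma A.1(c) to the pair that defines $\gamma$. With Lemma A.3, it shows that an error implies $Z_\star+Z_k\ge\gamma^2/2\ge1/C(\mu)$. Lemma A.4 now gives price at most $V$.

**Step 2. Lower bound.** Let $\rho:=\rho(\mathcal A)<\infty$ and $0<\varepsilon<\zeta:=\zeta_{\min}$. Define $x_1^{(m)}=-\zeta_m$ and $x_2^{(m)}=-\varepsilon+\zeta_m$ for all $m$. Along some sequence of budgets tending to infinity, the expected counts under $x$ satisfy $E/\Lambda\to\omega$, where $\sum_{k,m}\lambda_m\omega_{k,m}\le1$.

Fix $m,m'$ and $a,b\ge0$ with $a+b=\zeta$. Raise arm $2$ by $a$ at the fidelities in $\{m,M\}$, and lower arm $1$ by $b$ at those in $\{m',M\}$. This gives an instance $\nu$ with best arm $2$ and $L_2^{(m)}-U_1^{(m')}=\zeta-\varepsilon$. Allocating pulls to these two pairs in the ratio $\lambda_m^{-1/2}:\lambda_{m'}^{-1/2}$ and using Lemma A.1(c) gives $C(\nu)\le2Q_{m,m'}/(\zeta-\varepsilon)^2$. Lemma A.2 then yields
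$$
\bar\omega_{2,m}a^2+\bar\omega_{1,m'}b^2\ge\frac{(\zeta-\varepsilon)^2}{\rho\,Q_{m,m'}} .
$$
Taking $a=0$ or $b=0$ shows that both coefficients are positive. Minimizing over $a+b=\zeta$ gives
$$
\frac1{\bar\omega_{2,m}}+\frac1{\bar\omega_{1,m'}}\le\rho'Q_{m,m'},\qquad\rho':=\frac{\rho}{(1-\varepsilon/\zeta)^2}.
$$
Average this inequality with the one for $(m',m)$. By convexity of $u\mapsto1/u$, the vector $n=\rho'(\omega_1+\omega_2)/2$ is feasible in (5). Its objective value is at most $\rho'$. Letting $\varepsilon\to0$ gives $V\le\rho$.

**Step 3. Solve the case $M=2$.** Normalize $\lambda_1=1$, and put $u=1/\bar n_1$ and $v=1/\bar n_2$. We minimize $2/u+2(r-1)/v$ subject to $u\le2$, $u+v\le(1+\sqrt r)^2$ and $u\le v\le2r$.

First omit the last pair of constraints. On the line $u+v=(1+\sqrt r)^2$, the objective decreases in $u$ up to $(1+\sqrt r)^2/(1+\sqrt{r-1})$, which is at least $2$. The optimum is therefore $u=2$ and $v=r+2\sqrt r-1$. This point satisfies the omitted constraints and gives the stated value. ∎

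## C Proof of Theorem 4.1

**Step 1. Lower bound.** Put $\Delta=\tilde\mu_1-\tilde\mu_2$. Let $x_1^{(m)}=\tilde\mu_1-\zeta_m$ and $x_2^{(m)}=\tilde\mu_2+\zeta_m$ for all $m$. Give every other arm mean $-R$ at all fidelities, with $R$ large.

Obtain $\nu^m$ by lowering arm $1$ and raising arm $2$ by $\Delta$ at the fidelities in $\{m,M\}$. This is an instance because $\Delta\le2\zeta_{\min}$. It has the same top two means as $x$, and its best arm is $2$.

Allocate $4/\Delta^2$ pulls at fidelity $m$ to each of arms $1$ and $2$, and $O(R^{-2})$ top-fidelity pulls to each other arm. By Lemma A.1(c), this is sufficient. Hence $C(\nu^m)\le(1+o(1))\,8\lambda_m/\Delta^2$ as $R\to\infty$. Also,
$$
\mathrm{KL}(x,\nu^m)=\tfrac12\big(\bar E_{1,m}+\bar E_{2,m}\big)\Delta^2 .
$$
By Lemma A.1(a), some $m$ has $\lambda_m(\bar E_{1,m}+\bar E_{2,m})\le\Lambda/W$. For that $m$,
$$
C(\nu^m)\,\mathrm{KL}(x,\nu^m)\le(1+o(1))\,4\Lambda/W .
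$$
Part (a) follows as in Step 3 of Appendix B.1.

**Step 2. Analyze Algorithm 2.** We have $s-1\le W$ and $\lambda_M=\sum_mw_m\le W\lambda_s$. A sweep therefore costs at most $\lambda_M+2(s-1)\lambda_s\le3W\lambda_s$, so the budget is respected.

Put $z^2:=\lambda_s(T-2K)/(8H)$. Outside an event of probability at most $2KMTe^{-z^2/2}$,
$$
\sqrt{N_{k,m}}\,\big|\hat\mu_k^{(m)}-\mu_k^{(m)}\big|\le z
$$
holds for all arms, all swept fidelities and all sweep counts up to $T$. Assume this from now on. Then $I_\star\le z$ at all times, because $U_\star^{(m)}\ge\tilde\mu_1$.

Consider $k\ne\star$ after $\tau$ sweeps. If $m_k^*<s$, that fidelity has at least $\tau\lambda_s/\lambda_{m_k^*}$ observations. Otherwise, the top fidelity has at least that many, and its gap is at least $\Delta_k^{(m_k^*)}$. In both cases,
$$
I_k\ge\sqrt{\tau\lambda_s/h_k}-z .
$$
Thus arm $k$ is swept at most $4z^2h_k/\lambda_s+1$ times. The suboptimal arms together receive at most $4z^2H/\lambda_s+K-1<T/2$ sweeps, so the output is correct. This proves the error bound, whose exponent is $1/(48WH)$.

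**Step 3. Compare $H$ with $C(\mu)$.** Let $\alpha_k$ be the optimal cost shares in (2). For $k\ne\star$, taking $\theta=\mu_\star$ gives $1/C(\mu)\le\alpha_k/(2h_k)$. Taking $k$ to be a second-best arm and $\theta=\mu_k$ gives $1/C(\mu)\le\alpha_\star/(2h_\star)$. The shares sum to $1$, so $C(\mu)\ge2H$. The price of Algorithm 2 is therefore at most $24W$. ∎
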